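\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatname{algorithm}{Mechanism}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Strategy-proof max-min routing:\\ a tight $\sqrt n$ bound for total delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study route allocation without money in the model of Liu, Liu and Tang, where $n$ users of a directed network may under-report their capacities. Their mechanism is strategy-proof and minimizes the maximum delay subject to individual rationality. They ask whether another such mechanism has better social welfare, that is, smaller total delay. We determine how much better it can be in the worst case, measured against the best max-min allocation.

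Every strategy-proof, individually rational max-min mechanism loses a factor $\Omega(\sqrt n)$ in total delay, even if it is randomized. A deterministic polynomial-time mechanism matches this bound, whereas theirs loses a factor of about $n$. If coalitions with indifferent members must also be deterred, their factor is asymptotically optimal. The bounds extend to every symmetric norm of the delays: for the $\ell_p$ norm, the optimal strategy-proof ratio is $\Theta(n^{1/(p+1)})$.
\end{abstract}

\section{Introduction}

Liu, Liu and Tang~\cite{LLT} introduced a mechanism design problem in which an agent's private information is the amount of resource she contributes. Their application is routing. Each user downloads a file, relays traffic for others, and may hide part of her capacity. Their max-min mechanism computes the smallest achievable maximum delay and then slows every user down to it, except that nobody is made slower than she would be alone. This removes any gain from hiding capacity, but it can leave most of the network idle.

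Their paper ends by asking whether a strategy-proof max-min mechanism can have better social welfare, and by proposing the study of randomized mechanisms. Since social welfare is the negative of total delay, we ask:

\medskip
{\em Among the allocations that minimize the maximum delay, how close to the smallest total delay can a strategy-proof mechanism come?}
\medskip

The answer is a factor $\Theta(\sqrt n)$, with or without randomization.

\subsection*{Main results}

Throughout, networks are directed, users can only under-report, and mechanisms are individually rational. Ratios are taken against the best max-min allocation for the same input.

\begin{enumerate}
\item {\bf A lower bound} (Theorem~\ref{thm:lower}).
For all large $n$ there is an acyclic network with $n$ users and five servers on which every strategy-proof max-min mechanism has ratio $\Omega(\sqrt n)$ for total delay. This holds for randomized mechanisms that are truthful in expectation, and even if the maximum delay may exceed the optimum by a factor $1+n^{-2}$. It makes no computational assumption.

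\item {\bf A matching mechanism} (Theorem~\ref{thm:upper}).
A deterministic polynomial-time max-min mechanism has ratio at most $4\sqrt n+2$. It is strategy-proof, and no coalition can make all of its members strictly better off. On every input, each user gets at least the rate she gets in~\cite{LLT}.

\item {\bf Strong group strategy-proofness} (Theorem~\ref{thm:group}).
Suppose a coalition also deviates when some members gain and the others are indifferent. Then no max-min mechanism that deters all coalitions has ratio below $n-2$. The mechanism of~\cite{LLT} deters them and has ratio at most $n$.
\end{enumerate}

We prove all three results for an arbitrary symmetric norm of the delay vector. The optimal ratios for three common objectives are as follows, with absolute constants in the $\Theta(\cdot)$.

\begin{center}
\begin{tabular}{lcc}
\hline
Objective, among max-min allocations & Strategy-proof & Strongly group strategy-proof\\
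\hline
Total delay & $\Theta(\sqrt n)$ & $\Theta(n)$\\
$\ell_p$ norm of the delays, $p\ge1$ & $\Theta(n^{1/(p+1)})$ & $\Theta(n^{1/p})$\\
Sum of the $r$ largest delays & $\Theta(\sqrt r)$ & $\Theta(r)$\\
\hline
\end{tabular}
\end{center}

\subsection*{Related work}

The closest work is~\cite{LLT}, which gives neither a welfare guarantee nor a lower bound. We know of no later published bound for this problem. Gains from withholding or destroying endowments were studied in exchange economies by Aumann and Peleg~\cite{AP} and Postlewaite~\cite{Post}. Kalai~\cite{Kalai} showed that monotonicity in the feasible set leads to proportional bargaining solutions, and Theorem~\ref{thm:group} is a simple quantitative relative of that fact.

Our question belongs to approximate mechanism design without money~\cite{PT}. Comparing a mechanism with the best allocation that meets the same fairness constraint follows the fair-ratio benchmark of Bei, Li and Luo~\cite{BLL}. Lou and Luo~\cite{LL} recently proved tight bounds for that benchmark, in a setting where demands are private and supplies are public. Mu'alem and Schapira~\cite{MS} prove lower bounds for truthful routing with private costs and payments.

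Our network uses mandatory flows to enforce linear inequalities. This idea comes from Itai's reduction of linear programming to two-commodity flow~\cite{Itai}, sharpened by Ding, Kyng and Zhang~\cite{DKZ}. There, a large coefficient costs logarithmically many vertices. We give a direct gadget and share each copy among many users, which avoids a logarithmic loss. Comparing many low profiles with one common high profile is a familiar way to exploit monotonicity, for example with interdependent values~\cite{EFFG}. Our mechanism borrows the averaging idea of random dictatorship.

\section{The route allocation problem}

We state the model of~\cite{LLT} in path form, with arcs oriented in the direction of the data.

\begin{definition}
A {\em network} consists of $n$ users, a directed graph on the users, and a set of servers. The link between user $i$ and server $q$ has bandwidth $b_{i,q}\ge0$. User $i$ wants a file of size $c_i>0$ from server $d_i$, and her {\em direct link} has bandwidth $\beta_i=b_{i,d_i}>0$. All of this is public. Her private type is her {\em capacity} $v_i\ge\beta_i$.
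\end{definition}

A {\em route} of user $i$ is a simple directed path that ends at $i$ and starts at a user $j$ with $b_{j,d_i}>0$. It uses the link between $j$ and $d_i$. The route consisting of $i$ alone is {\em direct}. A {\em flow} assigns nonnegative amounts to routes. The routes containing user $j$ may carry at most $v_j$ in total, and each link may carry at most its bandwidth.

The {\em rate} $x_i$ is the total amount on the routes of $i$. Her {\em delay} is $\delta_i=c_i/x_i$, and her utility is $-\delta_i$. Let $X(v)$ be the polytope of achievable rate vectors. It has two properties.
\begin{itemize}
\item[(P1)] The set $\{(v,x):x\in X(v)\}$ is convex, and $X(v')\subseteq X(v)$ whenever $v'\le v$.
\item[(P2)] If $x\in X(v)$ and $0\le h\le x$, then $x-h\in X(v-h)\subseteq X(v)$.
\end{itemize}
For (P2), scale down each user's routes, and note that they all contain her.

\begin{definition}
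A rate vector is {\em individually rational} (IR) if $x\ge\beta$. Let $t(v)$ be the largest $t$ for which some IR vector in $X(v)$ has $x_i\ge tc_i$ for all $i$. The {\em floors} and the set of {\em max-min allocations} are
\[
\varphi_i(v)=\max\{\beta_i,\;c_i\,t(v)\},\qquad M(v)=\{x\in X(v):x\ge\varphi(v)\}.
\]
\end{definition}

Since $\beta\in X(v)$, we have $t(v)>0$. Every allocation in $M(v)$ has maximum delay exactly $1/t(v)$. By (P1), $t$ is nondecreasing and concave. The mechanism of~\cite{LLT} outputs $\varphi(v)$.

\begin{definition}
A {\em mechanism} for a network maps each profile $v$ to a flow. Write $\delta_i(v)$ for the resulting delays.
\begin{itemize}
\item It is {\em max-min} if its rate vector always lies in $M(v)$. This includes IR.
\item It is {\em strategy-proof} (SP) if $\delta_i(v)\le\delta_i(v_i',v_{-i})$ whenever $\beta_i\le v_i'\le v_i$.
\item It is {\em weakly group SP} if no coalition can, by reporting at most its true capacities, make all of its members strictly better off.
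\item It is {\em strongly group SP} if no coalition can in this way make all of its members weakly better off and at least one strictly better off.
\end{itemize}
\end{definition}

The group strategy-proofness of~\cite{LLT} requires $\delta_i(v)\le\delta_i(v')$ for all $i$ and all $v'\le v$. It implies the strong notion above.

A norm on $\mathbb R^n$ is {\em symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. Fix one, and let $f(k)$ be the norm of a vector with $k$ ones and $n-k$ zeros. Then $f$ is nondecreasing and subadditive. Averaging the cyclic shifts of a vector $\delta\ge0$ gives
\begin{equation}\label{eq:avg}
\|\delta\|\ \ge\ \frac{f(n)}{n}\sum_i\delta_i .
\end{equation}

\begin{definition}
The {\em cost} of an allocation is the norm of its delay vector, and $\OPT(v)$ is the least cost in $M(v)$. A mechanism has {\em ratio} $\alpha$ if its cost is always at most $\alpha\cdot\OPT(v)$. The {\em index} of the norm is
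\[
\kappa=\max\{k\in\{1,\dots,n\}:\ k\,f(k)\le f(n)\}.
\]
\end{definition}

By~\eqref{eq:avg}, $f(k)\ge kf(n)/n$, so $1\le\kappa\le\sqrt n$. The index is $\lfloor n^{1/(p+1)}\rfloor$ for the $\ell_p$ norm and $\lfloor\sqrt r\rfloor$ for the sum of the $r$ largest delays.

A {\em randomized} mechanism outputs a distribution over flows. We impose the incentive, IR and max-min requirements only on its expected delays, and we measure its expected cost. The next lemma lets us prove lower bounds for deterministic mechanisms only.

\begin{lemma}\label{lem:random}
For every randomized mechanism with finite expected delays, there is a deterministic mechanism whose delays equal those expected delays and whose cost is at most the expected cost.
\end{lemma}

\begin{proof}
Put $\bar x_i=c_i/\mathbb E[c_i/x_i]$. Jensen's inequality gives $\bar x\le\mathbb E[x]$, so $\bar x\in X(v)$ by (P1) and (P2). Also $\|\mathbb E[\delta]\|\le\mathbb E\|\delta\|$.
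\end{proof}

\section{Max-min with small total delay}

In this section we construct the mechanism that our lower bound will match.

\begin{theorem}\label{thm:upper}
Let $n\ge2$. For every network and every integer $1\le k<n$, Mechanism~\ref{mech} is max-min and weakly group SP, and it runs in polynomial time. With $k=\kappa$, its ratio is at most $4\kappa+2$.
\end{theorem}

\begin{algorithm}[ht]
\begin{enumerate}
\item On input $v$, compute $t(v)$ and $\varphi(v)$.
\item For each user $i$, compute $\mu_i(v)=\max\{x_i:x\in M(v)\}$.
\item Compute the largest $s=s(v)$ for which some $x\in M(v)$ satisfies
\[
\sum_i\max\{0,\;s-x_i/c_i\}\le ks .
\]
\item Output a flow with rates
$\hat x_i(v)=\max\bigl\{\varphi_i(v),\ \tfrac12\min\{\mu_i(v)/k,\ c_i\,s(v)\}\bigr\}$.
\end{enumerate}
\caption{A max-min mechanism with parameter $k$}\label{mech}
\end{algorithm}

Step 3 solves the max-min problem again, now allowing a shortfall worth $k$ users. Step 4 protects the users who fall short by giving them a share of their best possible rates.

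The difficulty with incentives is that $M(v)$ is not monotone in $v$. Hiding capacity can lower the floors and so release bandwidth. The next lemma shows that a user who lowers the floors cannot receive any of that bandwidth.

\begin{lemma}\label{lem:plateau}
Let $v'\le v$. Suppose that some $x\in M(v')$ has $x_i>\varphi_i(v')$ for every $i$ with $v_i'<v_i$. Then $t(v')=t(v)$, and hence $M(v')\subseteq M(v)$.
\end{lemma}

\begin{proof}
Let $h=v-v'$ and choose $\varepsilon>0$ so small that $x-\varepsilon h\ge\varphi(v')$. Put $v''=v'-\varepsilon h$. By (P2), $x-\varepsilon h\in X(v'')$. Thus $v''\ge\beta$ and $t(v'')\ge t(v')$. Since $v'=(v''+\varepsilon v)/(1+\varepsilon)$, concavity gives
\[
t(v')\ \ge\ \frac{t(v'')+\varepsilon\,t(v)}{1+\varepsilon}\ \ge\ \frac{t(v')+\varepsilon\,t(v)}{1+\varepsilon}.
\]
So $t(v')\ge t(v)$, and monotonicity gives equality. The floors at $v$ and $v'$ therefore agree, and $X(v')\subseteq X(v)$.
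\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each step consists of linear programs, which have polynomial size when flows are written in arc form. In Step 3, the value $s=t(v)>0$ is feasible. The program is bounded because its constraint implies $(n-k)s\le\sum_ix_i/c_i$.

First we show that the output is achievable. Let $x^*$ attain $s=s(v)$ and let $x^{(i)}$ attain $\mu_i(v)$. Put $\theta_i=\max\{0,1-x_i^*/(c_is)\}\in[0,1]$. Then $\sum_i\theta_i\le k$ and $x_i^*\ge(1-\theta_i)c_is$. The vector
\[
y=\Bigl(1-\sum_i\frac{\theta_i}{2k}\Bigr)x^*+\sum_i\frac{\theta_i}{2k}\,x^{(i)}
\]
is a convex combination of points of $M(v)$, so $y\in M(v)$. It gives $x^*$ weight at least $1/2$, so
\[
y_i\ \ge\ \tfrac12(1-\theta_i)\,c_is+\tfrac12\theta_i\,\mu_i(v)/k\ \ge\ \tfrac12\min\{\mu_i(v)/k,\ c_is\}.
\]
Hence $\varphi(v)\le\hat x(v)\le y$, and $\hat x(v)\in M(v)$ by (P2).

Next, suppose that a coalition changes the profile from $v$ to $v'\le v$ and that every member strictly gains. Each member $i$ has
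\[
\hat x_i(v')>\hat x_i(v)\ge\varphi_i(v)\ge\varphi_i(v').
\]
Lemma~\ref{lem:plateau}, applied to $\hat x(v')$, gives $\varphi(v')=\varphi(v)$ and $M(v')\subseteq M(v)$. It follows that $\mu(v')\le\mu(v)$ and $s(v')\le s(v)$. Thus $\hat x(v')\le\hat x(v)$, a contradiction.

Finally, take any $x\in M(v)$. Let $\delta$ be its delay vector and $\tau$ its $(k+1)$-st largest delay. At $s=1/\tau$, at most $k$ terms of the sum in Step 3 are positive, and each is at most $s$. So $s(v)\ge1/\tau$. Also $\mu_i(v)\ge x_i$. Therefore
\[
c_i/\hat x_i(v)\ \le\ 2\max\{k\delta_i,\tau\}\ \le\ 2k\delta_i+2\tau .
\]
Since $\tau f(k+1)\le\|\delta\|$, the ratio is at most $2k+2f(n)/f(k+1)$. For $k=\kappa$, the definition of the index gives $f(n)/f(\kappa+1)<\kappa+1$.
\end{proof}

The analysis of incentives and of the ratio used only (P1), (P2) and compactness of $X(v)$. It therefore applies to any resource allocation problem with these properties in which $\beta$ is always achievable.

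\section{The lower bound}

We now show that no strategy-proof max-min mechanism improves on Theorem~\ref{thm:upper} by more than a constant factor.

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and every symmetric norm on $\mathbb R^n$, there is an acyclic network with $n$ users and five servers on which every IR and SP mechanism whose maximum delay is always at most $(1+n^{-2})/t(v)$ has ratio at least $\kappa/1200$. The mechanism may be randomized.
\end{theorem}

The idea is as follows. A constant fraction of the users have either low or high capacity. A large mandatory flow needs $k$ high users to relay it, and relaying it cuts off a user's own download. With exactly $k$ high users, those $k$ are slow and almost everyone else can be fast. With $k+1$ high users, the high users can share only a constant amount of bandwidth, so they are slow on average. Strategy-proofness then forces a typical low user to be slow when there are $k$ high users, since otherwise she would hide her capacity on being the $(k+1)$-st.

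For this to work, about $n$ units of relayed flow must displace only one unit of download. A gadget of logarithmic size performs this conversion. We arrange the users in grids so that one gadget serves a whole row or column.

\subsection{Setting}

Put
\[
k=\kappa,\quad \eta=\frac1{k+1},\quad L=\lceil\log_2n\rceil,\quad K=2^L,\quad K_j=\frac K{2^j},\quad B=\Bigl\lfloor\frac n{10L^2}\Bigr\rfloor,\quad m=BL^2 .
\]
Then $n\le K<2n$. Choose $n_0$ so that $L\ge5$ and $B\ge2\sqrt n\ge2k$ for $n\ge n_0$. In particular, $n/20\le m\le n/10$.

The servers are $q_0,q_1,q_*,q_{\rm cell}$ and $q_{\rm relay}$. There are three kinds of users.

\paragraph{Cells.} There are $m$ cells, arranged in $B$ {\em blocks}, each an $L\times L$ grid. A {\em line} is a row or a column of a block, so there are $2BL$ lines. Each cell wants a file of size $\eta$ from $q_{\rm cell}$ and has a direct link of bandwidth $\eta$. Her capacity is either $1+\eta$ ({\em low}) or $K+\eta$ ({\em high}). No other capacity will vary.

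\paragraph{Sinks.} There are three sinks $z_0,z_1,z_*$, which want files from $q_0,q_1,q_*$ respectively. The file sizes are
\[
c_{z_\pi}=1+2BL\sum_{\substack{0\le j\le L\\ j\equiv\pi\ (\mathrm{mod}\ 2)}}K_j\quad(\pi=0,1),\qquad c_{z_*}=1+kK .
\]
Each sink has a direct link of bandwidth $1$ and a capacity equal to her file size.

\paragraph{Relays.} A relay with {\em budget} $\omega$ has capacity $\omega+1$. She wants a file of size $\eta$ from $q_{\rm relay}$ and has a direct link of bandwidth $1$. In an IR flow, she therefore carries at most $\omega$ for other users. Every line has its own copy of the following $4L+2$ relays:
\begin{itemize}
\item a {\em hub} $h$, with budget $K$;
\item a pair $a_j,a_j'$ for each $1\le j\le L$, each with budget $K_j$;
\item a {\em collector} $r_j$ for each $0\le j\le L$, with budget $K_j$;
\item {\em gates} $w_1,\dots,w_L$, one for each cell of the line, each with budget $1$.
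\end{itemize}

\paragraph{Arcs and links.} All links below have bandwidth $K$. Apart from the direct links, there are no other arcs or links.
\begin{enumerate}
\item In each line, every level $j$ has a {\em main path} and one or two {\em detours} to its collector:
\begin{center}
\begin{tabular}{lll}
\hline
Level & Main path & Detours\\
\hline
$j=0$ & $h\to r_0$ & $a_1\to r_0$ and $a_1'\to r_0$\\
$0<j<L$ & $a_j\to a_j'\to r_j$ & $a_{j+1}\to r_j$ and $a_{j+1}'\to r_j$\\
$j=L$ & $a_L\to a_L'\to r_L$ & $w_1\to\dots\to w_L\to r_L$\\
\hline
\end{tabular}
\end{center}
Server $q_{j\bmod2}$ is linked to the first relay of each level-$j$ path. There is an arc $r_j\to z_{j\bmod2}$.
\item Server $q_*$ is linked to every row hub. Each cell has an arc from her row hub and an arc to her column hub. Every column hub has an arc to $z_*$.
\item Server $q_{\rm cell}$ is linked to every gate. Each cell has an arc from each of her two gates, one in her row and one in her column.
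\end{enumerate}

The graph is acyclic. The number of users is $m+2BL(4L+2)+3=9m+4BL+3\le10m\le n$. We add isolated relays of budget $0$ to reach exactly $n$.

A set $H$ of cells is {\em scattered} if it has at most one cell in each block. Let $v^H$ be the profile in which exactly the cells of $H$ are high.

\subsection{Profiles with $k$ high cells}

\begin{lemma}\label{lem:good}
If $H$ is scattered and $|H|=k$, then $t(v^H)=1$ and $\OPT(v^H)\le5f(n)/k$.
\end{lemma}

\begin{proof}
Every user saturates her direct route. For each $e\in H$, send $K$ units to $z_*$ through the row hub of $e$, then $e$, then her column hub. Call a line {\em busy} if it contains a cell of $H$, and {\em idle} otherwise.

In every line, send $K_j$ units to $z_{j\bmod2}$ through $r_j$, for each level $j$. An idle line uses only main paths. A busy line uses only detours, splitting the flow equally between the two detours when $j<L$. All budgets are respected, and the gates of idle lines are unused.

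A cell $e\notin H$ lies on an idle line. Indeed, if her row and column were both busy, she would be the unique member of $H$ in her block. Send her one unit through her gate on that line.

This flow is feasible and IR. The three sinks and the $k$ cells of $H$ have delay $1$, and all other users have delay at most $\eta$. A sink's capacity equals her file size, so her delay is never below $1$. Thus $t(v^H)=1$ and the flow is max-min. Its cost is at most
\[
f(k+3)+\eta f(n)\ \le\ 4f(k)+f(n)/k\ \le\ 5f(n)/k,
\]
where the last step uses $k=\kappa$.
\end{proof}

\subsection{Profiles with $k+1$ high cells}

\begin{lemma}\label{lem:bad}
If $H$ is scattered and $|H|=k+1$, then $t(v^H)=1$. Moreover, every IR flow at $v^H$ with maximum delay at most $1+n^{-2}$ satisfies $\sum_{e\in H}x_e\le6$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good} and monotonicity give $t(v^H)\ge1$, and the sinks' capacities give $t(v^H)\le1$. Fix a flow as in the statement. Each sink $z$ has rate at least $c_z-c_z/n^2$.

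\medskip\noindent{\em The flow of $z_*$.}
Only row hubs are linked to $q_*$, apart from $z_*$ herself. So every indirect route of $z_*$ consists of a row hub, a cell, a column hub and $z_*$. Let $y_e$ be the amount on the route through cell $e$. Since $c_{z_*}/n^2\le(k+1)K/n^2\le K/2$, we have $\sum_ey_e\ge kK-K/2$. By IR, a low cell has $y_e\le1$. There are at most $m\le K/2$ low cells, so
\begin{equation}\label{eq:y}
\sum_{e\in H}y_e\ \ge\ (k-1)K .
\end{equation}

\noindent{\em The flows of $z_0$ and $z_1$.}
For a line $\ell$, write the amount that $z_{j\bmod2}$ receives through collector $r_j$ as $K_j-\rho_{\ell,j}$. The budget of $r_j$ gives $\rho_{\ell,j}\ge0$. Put $\rho_\ell=\sum_j\rho_{\ell,j}$. Every indirect route of $z_0$ or $z_1$ contains exactly one collector. Hence
\begin{equation}\label{eq:rho}
\sum_\ell\rho_\ell\ \le\ \frac{c_{z_0}+c_{z_1}}{n^2}\ =\ \frac{2+2BL(2K-1)}{n^2}\ \le\ \frac{4BLK}{n^2}\ \le\ 1 .
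\end{equation}

\noindent{\em One line.}
Fix a line $\ell$ and a cell $e$ on it. Let $\sigma_j$ be the part of the flow of $z_{j\bmod2}$ that enters $r_j$ on the last arc of the main path of level $j$. The hub carries both $\sigma_0$ and $y_e$, so $\sigma_0\le K-y_e$.

For $j\ge1$, relay $a_j'$ has no link to $q_{j\bmod2}$, and her only incoming arc is from $a_j$. The amount $\sigma_j$ therefore passes through both $a_j$ and $a_j'$.

For $j<L$, the remaining $K_j-\rho_{\ell,j}-\sigma_j$ units enter $r_j$ from $a_{j+1}$ or $a_{j+1}'$. Each of these relays has budget $K_j/2$ and also carries $\sigma_{j+1}$ units for the other sink. Thus $K_j-\rho_{\ell,j}-\sigma_j\le K_j-2\sigma_{j+1}$, that is,
\[
\sigma_{j+1}\le\tfrac12(\sigma_j+\rho_{\ell,j}).
\]
Iterating gives
\begin{equation}\label{eq:sigma}
\sigma_L+\rho_{\ell,L}\ \le\ \sigma_0/K+\rho_\ell\ \le\ 1-y_e/K+\rho_\ell .
\end{equation}

At level $L$, the remaining $1-\rho_{\ell,L}-\sigma_L$ units enter $r_L$ from $w_L$. Among the gates only $w_1$ is linked to $q_{L\bmod2}$, and the only arcs into gates are those of the path $w_1\to\dots\to w_L$. So these units pass through every gate of the line. Each gate has budget $1$, and hence carries at most $\sigma_L+\rho_{\ell,L}$ for cells.

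\medskip\noindent{\em The high cells.}
A row hub has no incoming arc and no link to $q_{\rm cell}$. Every indirect route of a cell $e$ therefore enters her from one of her two gates. Applying~\eqref{eq:sigma} to her row and her column gives
\[
x_e\ \le\ \eta+2(1-y_e/K)+\rho_{{\rm row}(e)}+\rho_{{\rm col}(e)} .
\]
The cells of $H$ lie on distinct lines. Summing over $H$ and using~\eqref{eq:y} and~\eqref{eq:rho},
\[
\sum_{e\in H}x_e\ \le\ (k+1)\eta+2(k+1)-2(k-1)+1\ =\ 6 .\qedhere
\]
\end{proof}

\subsection{Applying strategy-proofness}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:random}, we may assume that the mechanism is deterministic. Let $H'$ be scattered of size $k+1$, and let $x$ be the mechanism's rate vector at $v^{H'}$. By Lemma~\ref{lem:bad} and the inequality between the arithmetic and harmonic means,
\begin{equation}\label{eq:slow}
\frac1{k+1}\sum_{e\in H'}\delta_e(v^{H'})\ =\ \frac\eta{k+1}\sum_{e\in H'}\frac1{x_e}\ \ge\ \frac{\eta(k+1)}{\sum_{e\in H'}x_e}\ \ge\ \frac16 .
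\end{equation}

Choose such an $H'$ uniformly at random, choose $e\in H'$ uniformly, and put $H=H'\setminus\{e\}$. At $v^{H'}$, cell $e$ can produce the profile $v^H$ by reporting low. Strategy-proofness gives $\delta_e(v^H)\ge\delta_e(v^{H'})$. So $\mathbb E[\delta_e(v^H)]\ge1/6$ by~\eqref{eq:slow}.

Conditional on $H$, the cell $e$ is uniform among the cells in the blocks that $H$ misses. There are $(B-k)L^2\ge m/2\ge n/40$ such cells. Hence some scattered $H$ of size $k$ has
\[
\sum_i\delta_i(v^H)\ \ge\ \frac n{240}.
\]
By~\eqref{eq:avg}, the mechanism's cost at $v^H$ is at least $f(n)/240$. By Lemma~\ref{lem:good}, $\OPT(v^H)\le5f(n)/k$. The ratio is therefore at least $k/1200$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}
For $n\ge n_0$ and every symmetric norm, the best worst-case ratio of SP max-min mechanisms on networks with $n$ users lies between $\kappa/1200$ and $4\kappa+2$, whether or not randomization is allowed. For total delay it is $\Theta(\sqrt n)$.
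\end{corollary}

\section{Strong group strategy-proofness}

Mechanism~\ref{mech} deters only coalitions in which every member strictly gains. We show that this restriction is necessary for a substantial worst-case improvement over~\cite{LLT}.

\begin{theorem}\label{thm:group}
Let $n\ge3$ and fix a symmetric norm. The mechanism $v\mapsto\varphi(v)$ of~\cite{LLT} is strongly group SP and has ratio at most $f(n)/f(1)$. For every $\alpha<f(n-2)/f(1)$, there is a network with $n$ users on which no strongly group SP max-min mechanism, deterministic or randomized, has ratio $\alpha$.
\end{theorem}

By~\eqref{eq:avg}, $f(n-2)\ge(1-2/n)f(n)$, so the two bounds agree asymptotically.

\begin{proof}
The map $\varphi$ is nondecreasing, so nobody gains from any under-reports. Its delays are at most $1/t(v)$, while $\OPT(v)\ge f(1)/t(v)$. This proves the first claim.

For the second claim, Lemma~\ref{lem:random} again lets us assume that the mechanism is deterministic. Take $\varepsilon>0$ with $n\sqrt\varepsilon<1$. The users are $h$, $r$, $z$ and $n-3$ {\em small} users. The arcs are $h\to r\to z$ and $h\to i$ for each small user $i$.
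\begin{itemize}
\item User $z$ and the small users want files from a server $q$, which has a link of bandwidth $2$ to $h$. We set $(c_z,\beta_z,v_z)=(2,1,2)$, and $(c_i,\beta_i,v_i)=(2\varepsilon,\varepsilon,1)$ for small $i$.
\item Each of $h$ and $r$ wants a file of size $\varepsilon$ from a separate server that is linked only to her, with bandwidth $1$. So both have rate exactly $1$ in every IR flow. We set $v_h=2+(n-3)\varepsilon$ and $v_r=2$.
\end{itemize}

Every indirect route passes through $h$, who can carry $1+(n-3)\varepsilon$ for others. At $v$, the rates of $z$ and the small users therefore sum to at most $2+2(n-3)\varepsilon$, which is the sum of their file sizes. They can all have delay $1$ simultaneously. Hence $t(v)=1$, and in every max-min allocation each of them has delay exactly $1$.

Obtain $v'$ by lowering $v_r$ to $2-n\sqrt\varepsilon$. Now $x_z\le2-n\sqrt\varepsilon$ in every IR flow. We can give $z$ this rate and give each small user rate $\varepsilon+\sqrt\varepsilon$. That allocation is max-min, so
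\[
\OPT(v')\ \le\ \frac{f(1)}{1-n\sqrt\varepsilon/2}+2\sqrt\varepsilon\,f(n),
\]
which tends to $f(1)$ as $\varepsilon\to0$.

Suppose the mechanism gave a small user $i$ delay below $1$ at $v'$. At the true profile $v$, the coalition $\{r,i\}$ could then deviate to $v'$, leaving $r$ indifferent and making $i$ better off. So every small user has delay at least $1$ at $v'$, and so does $z$. The mechanism's cost at $v'$ is at least $f(n-2)$. Taking $\varepsilon$ small enough completes the proof.
\end{proof}

\section{Conclusion and further work}

The worst-case welfare of the max-min routing mechanism of Liu, Liu and Tang can be improved by a factor of order $\sqrt n$, and no further, while keeping strategy-proofness and max-min optimality. Randomization does not help, and the improvement requires weakening their form of group strategy-proofness.

Three questions are left open here. First, our lower bound needs the maximum delay to be optimal up to a factor $1+n^{-2}$. It says nothing about mechanisms that may lose a constant factor in maximum delay. Second, Mechanism~\ref{mech} can leave bandwidth unused, and we do not know whether a Pareto efficient SP max-min mechanism can have ratio $O(\sqrt n)$. Third, our construction relies on directed arcs and several servers, so undirected or single-server networks may allow better ratios.

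\end{document}
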